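# Exact Parameter Conditions for Strong Convergence to Zeros of $m$-Accretive Operators of Linear Growth in $L_p(0,1)$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $1<p<\infty$. We determine all sequences $\lambda_n\in(0,1)$, $\theta_n\in[0,1]$ for which the resolvent-free iteration $x_{n+1}=x_n-\lambda_nAx_n-\lambda_n\theta_n(x_n-z)$ converges strongly to a zero of $A$, for all $x_1,z$ and every everywhere defined $m$-accretive operator $A$ of linear growth on $L_p(0,1)$ that has a zero. The conditions are the divergence of $\sum\lambda_n\theta_n$, a step-size condition with exponent $\min\{p,2\}$, and a Fourier condition that excludes resonance. The sequence $\{\theta_n\}$ need not be monotone, vary slowly, or tend to zero. In any $L_p$ space, the same conditions give strong convergence for bounded $m$-accretive operators with a zero, provided the iterates are bounded. A version for uniformly smooth spaces, with a variation condition in place of the Fourier condition, contains a theorem of Chidume and Djitté (2012). We give applications to fixed points of uniformly continuous pseudocontractions and of nonexpansive maps defined on all of $L_p$.

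## 1. Introduction

Let $E$ be a real Banach space. We are concerned with the problem

$$\text{find } x\in E \text{ such that } 0\in Ax, \tag{1.1}$$

where $A:E\to2^E$ is $m$-accretive. Recall that $A$ is *accretive* if $\|x-x'\|\le\|x-x'+s(a-a')\|$ whenever $a\in Ax$, $a'\in Ax'$ and $s>0$. It is *$m$-accretive* if, in addition, $I+sA$ is onto for some, and hence every, $s>0$. We call $A$ *bounded* if its domain is $E$ and it maps bounded sets to bounded sets. A bounded operator has *linear growth* if $\|a\|\le K(1+\|x\|)$ for some $K$ and all $a\in Ax$.

A classical way of solving (1.1) without computing resolvents is the iteration

$$x_{n+1}=x_n-\lambda_na_n-\lambda_n\theta_n(x_n-z),\qquad a_n\in Ax_n,\quad n\ge1, \tag{1.2}$$

with initial point $x_1$ and anchor $z$. In Hilbert spaces it goes back to Bruck [1] and to Bakushinskii and Polyak [2]. It was studied in Banach spaces by Reich [3] and by Chidume and Zegeye [4]. Our starting point is the following theorem, whose main examples are the spaces $L_p$, $2\le p<\infty$.

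**Theorem CD** (Chidume and Djitté [5]). *Let $A:E\to E$ be a bounded $m$-accretive map with a zero on a 2-uniformly smooth space, and let $z=x_1$. Assume that $\lambda_n,\theta_n\in(0,1)$, that $\theta_n$ decreases to $0$, and that*

$$\sum\lambda_n\theta_n=\infty,\qquad \lambda_n=o(\theta_n),\qquad \frac{\theta_{n-1}}{\theta_n}-1=o(\lambda_n\theta_n),\qquad \sum\lambda_n^2<\infty .$$

*There is $\gamma_0>0$ such that (1.2) converges strongly to a zero of $A$ if $\lambda_n\le\gamma_0\theta_n$ for all $n$.*

Chidume [6] extended this to set-valued operators on uniformly smooth spaces under hypotheses of the same type, and Findling and Kohlenbach [7] analyzed that algorithm quantitatively. Chen [8] gives residual rates for Lipschitz operators in Hilbert spaces. For the corresponding differential inclusion in a Hilbert space, Cominetti, Peypouquet and Sorin [9] proved strong convergence when the regularization parameter tends to zero, is not integrable and has bounded variation. They also showed that the last assumption cannot simply be deleted; see also Boţ and Nguyen [10].

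All these convergence theorems give sufficient conditions, and all impose some regularity on the regularization parameter. This leaves the following question.

(Q) Exactly which sequences $\{\lambda_n\}$, $\{\theta_n\}$ make (1.2) strongly convergent in $L_p$?

Throughout, $\lambda_n\in(0,1)$ and $\theta_n\in[0,1]$ are arbitrary, and we write

$$\alpha_n:=\lambda_n\theta_n,\qquad t_n:=\sum_{k<n}\lambda_k,\qquad q:=\min\{p,2\}.$$

A *block* is a set of consecutive indices $\{n,\dots,m\}$ with $\sum_{k=n}^m\alpha_k\le1$. A scalar sequence $\{c_k\}$ is *negligible* if

$$\lim_{n\to\infty}\ \sup\Big\{\Big|\sum_{k=n}^mc_k\Big| : \{n,\dots,m\}\text{ is a block}\Big\}=0 .$$

Conditions of this form are familiar from the work of Kushner and Clark [11] on stochastic approximation. Ours are the following:

- **(C1)** $\sum\alpha_n=\infty$;
- **(C2)** $\{\lambda_n^q\}$ is negligible;
- **(C3)** $\{\alpha_ne^{i\omega t_n}\}$ is negligible for every real $\omega\ne0$.

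We prove three results on (1.2), for operators that have a zero.

1. In every $L_p$ space, $1<p<\infty$, conditions (C1)–(C3) give strong convergence for bounded $m$-accretive operators whenever the iterates are bounded. The iterates are bounded if $A$ has linear growth, or under a smallness condition weaker than that of Theorem CD (Theorem 3.1).
2. An analogous theorem holds in every uniformly smooth space if (C3) is replaced by a condition on the variation of $\{\theta_n\}$. It contains Theorem CD (Theorem 3.2).
3. In $L_p(0,1)$, conditions (C1)–(C3) are necessary for convergence for all $x_1$ and $z$, even if only single-valued operators with bounded range are admitted. This answers (Q) for operators of linear growth on that space (Theorem 3.5).

The proof of Theorem CD compares $x_n$ with $(I+\theta_n^{-1}A)^{-1}z$. That comparison is unavailable here, because $\theta_n$ may jump between $0$ and $1$ forever (Remark 4.3). We use an averaging lemma instead (Lemma 2.6). Its linear ancestor is the theorem of Blum and Eisenberg [12] on weighted averages of unitary groups. To treat nonlinear operators on $L_p$, we send the trajectory into a Hilbert space by Schoenberg's embedding [13]. For $p>2$ that embedding applies only to the dual space. The main additional ingredient is then a rigidity property: a nonexpansive map that fixes $0$ and nearly preserves the sides of a triangle $0,x,x'$ cannot appreciably decrease the distance between the duality images of $x$ and $x'$.

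## 2. Preliminaries

Let $E$ be uniformly smooth and fix $p\in(1,\infty)$. When $E=L_p$, we use the exponent of the space. Let $j:E\to E^*$ be the duality map determined by $\langle x,jx\rangle=\|x\|^p$ and $\|jx\|=\|x\|^{p-1}$. Then $A$ is accretive if and only if $\langle a-a',j(x-x')\rangle\ge0$ for $a\in Ax$, $a'\in Ax'$. Since $j$ is the derivative of $\|\cdot\|^p/p$,

$$\|x\|^p+p\langle y,jx\rangle\le\|x+y\|^p\le\|x\|^p+p\langle y,j(x+y)\rangle. \tag{2.1}$$

Write $B_R$ for the closed ball of radius $R$ about $0$, and put

$$\beta(t):=\sup\{\|jx-jy\|:x,y\in B_1,\ \|x-y\|\le t\}.$$

The function $\beta$ is nondecreasing and subadditive, and $\beta(0+)=0$. Since $\beta(1)\ge1$, we have $\beta(t)\ge t/2$ on $[0,1]$. By homogeneity,

$$\|jx-jy\|\le R^{p-1}\beta(\|x-y\|/R),\qquad x,y\in B_R. \tag{2.2}$$

In $L_p$ we have $jx=|x|^{p-2}x$ and $\beta(t)\le Ct^{q-1}$. In a 2-uniformly smooth space, with $p=2$, we have $\beta(t)\le Ct$ (see [14]). The constants $C$ and $C_\varepsilon$ may change from line to line.

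We use three known results.

**Theorem 2.1** (Reich [15]). *If $E$ is uniformly smooth and $A$ is $m$-accretive with a zero, then for each $z\in E$ the strong limit $Qz:=\lim_{s\to\infty}(I+sA)^{-1}z$ exists and is a zero of $A$.*

**Theorem 2.2** (Kato; see [16, Chapter III]). *Let $E$ be uniformly smooth and let $A$ be $m$-accretive with domain $E$. For each $x\in E$ there is a unique Lipschitz function $v(r)=S(r)x$, $r\ge0$, with $v(0)=x$ and $-v'\in Av$ almost everywhere. Each $S(r)$ is nonexpansive.*

**Lemma 2.3** (Bruck [17]). *Let $T_n$ be nonexpansive self-maps of a uniformly convex space. If $\{x_n\}$, $\{x_n'\}$ are bounded and $\|x_n-x_n'\|-\|T_nx_n-T_nx_n'\|\to0$, then for each $s\in[0,1]$,*

$$T_n(sx_n+(1-s)x_n')-sT_nx_n-(1-s)T_nx_n'\to0 .$$

Any range $\{n,\dots,m\}$ splits into at most $1+2\sum_{k=n}^m\alpha_k$ blocks. Hence, if $\{c_k\}$ is negligible and $\gamma>0$, then for all large $n$ and all $m\ge n$,

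$$\Big|\sum_{k=n}^mc_k\Big|\le\gamma\Big(1+\sum_{k=n}^m\alpha_k\Big). \tag{2.3}$$

**Lemma 2.4.** *Let $\alpha_n\in[0,1)$, $\alpha_n\to0$ and $\sum\alpha_n=\infty$. Let $Y_n\ge0$ be bounded and satisfy $Y_{n+1}\le(1-\alpha_n)Y_n+c_n$. If the sums of $\{c_k\}$ over blocks have upper limit at most $0$ as the first index tends to infinity, then $Y_n\to0$.*

*Proof.* For large $m$ choose $n\le m$ with $\frac12\le\sum_{k=n}^m\alpha_k\le1$. Then $n\to\infty$ as $m\to\infty$, and

$$Y_{m+1}\le e^{-1/2}Y_n+\sum_{k=n}^mc_k\prod_{k<l\le m}(1-\alpha_l).$$

By summation by parts, the last sum is a convex combination of the block sums $\sum_{k=l}^mc_k$, $n\le l\le m$. Thus $\limsup Y_n\le e^{-1/2}\limsup Y_n$. ∎

The next lemma contains the geometry of $L_p$ that we need.

**Lemma 2.5.** *Let $E=L_p(\Omega)$, $1<p<\infty$. There are a real Hilbert space $\mathcal H$ and a map $\Phi:E\to\mathcal H$, uniformly continuous on bounded sets and satisfying $\|\Phi x\|^2=\|x\|^p$, such that the following hold for all $R,\varepsilon>0$.*

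(i) *There is $C_\varepsilon$ such that for each $x\in B_R$ some $g\in\mathcal H$ with $\|g\|\le C_\varepsilon$ satisfies*

$$\big|\|x-y\|^p-\|x\|^p-\|y\|^p-(g,\Phi y)\big|\le\varepsilon\qquad\text{for all }y\in B_R .$$

(ii) *There is $\eta>0$ with the following property. If $T:E\to E$ is nonexpansive, $T0=0$, $x,x'\in B_R$, and the three numbers*

$$\|x\|^p-\|Tx\|^p,\qquad\|x'\|^p-\|Tx'\|^p,\qquad\|x-x'\|^p-\|Tx-Tx'\|^p \tag{2.4}$$

*are at most $\eta$, then $(\Phi Tx,\Phi Tx')\le(\Phi x,\Phi x')+\varepsilon$.*

*Proof.* For $1<r<2$ let $dm_r=c_r|\xi|^{-1-r}d\xi$ on $\mathbb R$, normalized so that $\int|e^{it\xi}-1|^2dm_r=|t|^r$. Schoenberg's map $\Phi_rX:=e^{iX\xi}-1$ sends $L_r(\Omega)$ into $L_2(\Omega;L_2(m_r))$, which we regard as a real Hilbert space. It satisfies $\|\Phi_rX-\Phi_rY\|^2=\|X-Y\|_r^r$ and

$$2(\Phi_rX,\Phi_rY)=\|X\|_r^r+\|Y\|_r^r-\|X-Y\|_r^r. \tag{2.5}$$

Let $\Phi_2$ be the identity. For $p\le2$ take $\Phi=\Phi_p$; both assertions follow from (2.5). Now let $p>2$, put $r=p/(p-1)$, and take $\Phi:=\Phi_r\circ j$.

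*Proof of (i).* For scalars put $k(a,b)=|a-b|^p-|a|^p-|b|^p$, $X=|a|^{p-2}a$ and $Y=|b|^{p-2}b$. For $a\neq0$ we have $k(a,b)=|X|^r\kappa(Y/X)$, where $\kappa$ is continuous, $\kappa(0)=0$, and $\kappa(t)=O(|t|)$ at infinity. Given $\delta>0$, choose a real $\psi\in C_c^\infty(\mathbb R)$ with $\psi(0)=0$ and $|\kappa(t)-\psi(t)|\le\delta(1+|t|^r)$. Then

$$\big|k(a,b)-|X|^r\psi(Y/X)\big|\le\delta(|a|^p+|b|^p). \tag{2.6}$$

Fourier inversion gives $\psi(t)=\int(e^{it\xi}-1)\chi(\xi)\,d\xi$ with $\chi$ a Schwartz function. Hence

$$|X|^r\psi(Y/X)=\int(e^{iY\xi}-1)\,\overline{g_X}\,dm_r,\qquad \overline{g_X(\xi)}:=c_r^{-1}|X\xi|^{1+r}\chi(X\xi).$$

A change of variable shows that $\|g_X\|_{L_2(m_r)}^2=C_\psi|X|^r=C_\psi|a|^p$. For $a=0$, both $k(a,b)$ and $g_X$ vanish. Taking $g=g_{jx(\cdot)}$ and integrating (2.6) over $\Omega$ proves (i).

*Proof of (ii).* Consider a sequence of triples $(T,x,x')$ along which the numbers (2.4) tend to $0$. We suppress the index and write $y=Tx$, $y'=Tx'$. By (2.5), it suffices to show that

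$$\|jx-jx'\|\le\|jy-jy'\|+o(1). \tag{2.7}$$

Apply Lemma 2.3 to the pairs $(0,x)$ and $(0,x')$, and then to $(sx,sx')$ for $0\le s\le1$. This gives $T(ax+a'x')=ay+a'y'+o(1)$ for fixed $a,a'\ge0$ with $a+a'\le1$. In particular, with $x_0=(x+x')/3$,

$$T(x_0\pm x/3)=Tx_0\pm y/3+o(1),$$

and likewise for $x',y'$.

Choose a unit vector $v$ with $\langle v,jx-jx'\rangle=\|jx-jx'\|$. Fix $h\in(0,1)$ and put $v'=3\big(T(x_0+hv/3)-Tx_0\big)/h$, so that $\|v'\|\le1$. Nonexpansiveness at the points $x_0+hv/3$ and $x_0\mp x/3$ yields

$$\|y\pm hv'\|\le\|x\pm hv\|+o(1).$$

By (2.1), (2.2) and $\|x\|^p-\|y\|^p\to0$, the two signs together give

$$|\langle v',jy\rangle-\langle v,jx\rangle|\le C\beta(h)+o(1).$$

The same holds for $x',y'$, with the same $v'$. Therefore $\|jx-jx'\|\le\langle v',jy-jy'\rangle+C\beta(h)+o(1)$. Since $h$ is arbitrary, (2.7) follows. ∎

Let $\theta:[0,\infty)\to[0,1]$ be measurable with $\int_0^\infty\theta=\infty$. The *mass* of an interval $I$ is $\int_I\theta$. A sequence of compact intervals $I_k$ is *receding* if $\min I_k\to\infty$ and the masses are bounded. We call $\theta$ *nonresonant* if $\int_{I_k}e^{i\omega s}\theta(s)\,ds\to0$ for every receding sequence and every $\omega\ne0$. In that case

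$$\lim_{t\to\infty}\int_t^{t+L}\theta=0\qquad\text{for every }L>0, \tag{2.8}$$

because $\cos(1)\int_t^{t+L}\theta\le\big|\int_t^{t+L}e^{is/L}\theta(s)\,ds\big|$.

The *upper mean* of a bounded function $f$ is

$$\limsup_{L\to\infty}\ \limsup_{t\to\infty}\ \frac1L\int_t^{t+L}f .$$

We write $\Delta_ag(t):=g(t+a)-g(t)$.

**Lemma 2.6.** *Let $E=L_p(\Omega)$, $1<p<\infty$, and let $\theta$ be nonresonant. Let $u:[0,\infty)\to E$ be bounded and uniformly continuous. Let $S(a):E\to E$, $a\ge0$, be nonexpansive maps fixing $0$. Let $\tau$ be a continuous nondecreasing function whose increments along each receding sequence are bounded. Suppose that for all $t,t',a\ge0$,*

$$\begin{aligned}
\|u(t+a)-S(a)u(t)\|^p&\le\Delta_a\tau(t),\\
\|u(t+a)\|^p&\le\|u(t)\|^p+\Delta_a\tau(t),\\
\|u(t+a)-u(t'+a)\|^p&\le\|u(t)-u(t')\|^p+\Delta_a\tau(t)+\Delta_a\tau(t').
\end{aligned} \tag{2.9}$$

*If $w\in E$ and $f(t):=\langle w,ju(t)\rangle$ has upper mean at most $0$, then $\limsup_k\int_{I_k}f\theta\le0$ for every receding sequence $\{I_k\}$.*

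*Proof.* Suppose not. After passing to a subsequence, the numbers $\int_{I_k}f\theta$, and hence the masses of the $I_k$, are bounded below by a positive constant. Let $\mu_k$ be the probability measure on $I_k$ proportional to $\theta(s)\,ds$. Fix a free ultrafilter $\mathcal U$ on $\mathbb N$ and put

$$\mathbb E\,h(s):=\lim_{\mathcal U}\int h(s)\,d\mu_k(s),$$

using weak limits for Hilbert space valued $h$. Then $\mathbb Ef(s)>0$. We shall interchange $\mathbb E$ with integrals in a second variable over compact sets. This is justified by Riemann sums, since the integrands will be equicontinuous in that variable.

*Step 1. Tame functions.* Enlarge $I_k$ to $I_k^*$ by adding an interval of mass $1$ on each side, discarding finitely many $k$. By (2.8), for each real $r$ we have $I_k+r\subset I_k^*$ for large $k$. If $g$ has uniformly bounded variation on the intervals $I_k^*$, then Fubini's theorem and (2.8) give

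$$\int|g(s+r)-g(s)|\,d\mu_k(s)\le\operatorname{Var}(g;I_k^*)\sup_t\mu_k([t,t+|r|])\to0. \tag{2.10}$$

Call a bounded function *tame* if it is a uniform limit of such functions. A tame function $h$ has two properties.

- **(T1)** $\mathbb Eh(s+r)$ does not depend on $r$.
- **(T2)** If $T_0<\dots<T_m$ divide $I_k$ into $m$ intervals of equal mass, then
$$\lim_{m\to\infty}\limsup_{k\to\infty}\Big|\int h\,d\mu_k-\frac1m\sum_{l=1}^mh(T_{l-1})\Big|=0 .$$

The first follows from (2.10). For the second, the error for a function $g$ of bounded variation is at most $\operatorname{Var}(g;I_k)/m$.

We use the following criterion. Let $g$ be nondecreasing with bounded increments on the $I_k^*$. Let $h$ be bounded, and suppose that for every $\varepsilon>0$,

$$\Delta_ah(t)\le\varepsilon+C_\varepsilon\Delta_ag(t)\qquad(t,a\ge0). \tag{2.11}$$

Then $h$ is tame. Indeed, $h_\varepsilon(t):=C_\varepsilon g(t)+\inf_{t'\le t}(h-C_\varepsilon g)(t')$ lies between $h-\varepsilon$ and $h$. Since $h_\varepsilon$ is bounded and $h_\varepsilon-C_\varepsilon g$ is nonincreasing, the variations of $h_\varepsilon$ on the $I_k^*$ are bounded. In particular, $\|u\|^p$ is tame.

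*Step 2. The basic inequality.* Choose $R>0$ with $u(t)\in B_R$ for all $t$. Put $U(t)=\Phi u(t)$, $b(t)=3\tau(t)-\|u(t)\|^p$, and

$$W:=\|u(t)-u(t')\|^p-\|u(t+a)-u(t'+a)\|^p+\Delta_ab(t)+\Delta_ab(t').$$

By (2.9), $\Delta_ab\ge2\Delta_a\tau$ and $W\ge\frac12(\Delta_ab(t)+\Delta_ab(t'))\ge0$. Also $\|u(t)\|^p-\|u(t+a)\|^p\le\Delta_ab(t)$.

Thus, if $W$ is small, then $u(t+a)$ and $u(t'+a)$ are close to $S(a)u(t)$ and $S(a)u(t')$, and the numbers (2.4) for $T=S(a)$, $x=u(t)$, $x'=u(t')$ are small. Using Lemma 2.5(ii) for small $W$, and the boundedness of $U$ otherwise, we obtain

$$(U(t+a),U(t'+a))\le(U(t),U(t'))+\varepsilon+C_\varepsilon W. \tag{2.12}$$

*Step 3. The averaged trajectory and its mean.* For $r\in\mathbb R$ and $x\in B_R$ define

$$M(r):=\mathbb EU(s+r),\qquad G(x,r):=\mathbb E\|x-u(s+r)\|^p .$$

For a compactly supported real measure $\nu$, write $M(\nu)$ and $G(x,\nu)$ for the integrals in $r$. Write $\hat\nu$ for its Fourier transform and $\nu+a$ for its translate.

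For fixed $h\ge0$, the function $(U(t),U(t+h))$ is tame. This follows from (2.12) and (2.11), with $g(t)=b(t)+b(t+h)-\|u(t)-u(t+h)\|^p$. Hence the continuous positive definite kernel $\mathbb E(U(s+r),U(s+r'))$ depends only on $r-r'$. By Bochner's theorem there is a finite measure $\sigma$ such that

$$\|M(\nu)\|^2\le\mathbb E\Big\|\int U(s+r)\,d\nu(r)\Big\|^2=\int|\hat\nu|^2d\sigma .$$

Let $\upsilon_J$ be the uniform probability measure on an interval $J$. Taking $\nu=\upsilon_J-\upsilon_{J'}$ and using dominated convergence, we find $c\in\mathcal H$ such that

$$M(\upsilon_J)\to c\quad\text{as }|J|\to\infty,\text{ uniformly in the position of }J. \tag{2.13}$$

By Lemma 2.5(i) and the tameness of $\|u\|^p$, the function $G(x,\cdot)$ is uniformly within $\varepsilon$ of a constant plus $(g,M(\cdot))$, with $\|g\|\le C_\varepsilon$. So $G(x,\upsilon_J)$ converges, in the sense of (2.13), to a limit $\bar G(x)$. Moreover, for probability measures $\nu$ and all $x\in B_R$,

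$$|G(x,\nu)-\bar G(x)|\le\varepsilon+C_\varepsilon\|M(\nu)-c\|. \tag{2.14}$$

Now put $t'=s+r$ in (2.12) and apply $\mathbb E$. The term $\Delta_ab(s+r)$ disappears by (2.10). For $t,a\ge0$ and $r\in\mathbb R$ we get

$$\begin{gathered}
V(t,r,a):=G(u(t),r)-G(u(t+a),r+a)+\Delta_ab(t)\ge0,\\
(U(t+a),M(r+a))\le(U(t),M(r))+\varepsilon+C_\varepsilon V(t,r,a).
\end{gathered} \tag{2.15}$$

Averaging in $r$ over long intervals shows that $g_0:=b-\bar G\circ u$ is nondecreasing, and that $(U(\cdot),c)$ satisfies (2.11) with $g=g_0$. Thus $\bar G\circ u$ and $(U(\cdot),c)$ are tame. By (T1), the number $d:=\mathbb E\bar G(u(s+r))$ does not depend on $r$. By (T1) and (2.13),

$$(M(r),c)=\|c\|^2\qquad\text{for all }r. \tag{2.16}$$

*Step 4. Claim: if $\nu_k$ are compactly supported probability measures with $\hat\nu_k(\omega)\to0$ for every $\omega\ne0$, then*

$$\sup_{a\in\mathbb R}\|M(\nu_k+a)-c\|\to0. \tag{2.17}$$

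For a probability measure $\nu$ put

$$\Lambda(\nu):=\|M(\nu)-c\|^2=\|M(\nu)\|^2-\|c\|^2,\qquad \Gamma(\nu):=\int\mathbb E\,G(u(s+r'),\nu)\,d\nu(r').$$

By (2.14), $|\Gamma(\nu)-d|\le\varepsilon+C_\varepsilon\Lambda(\nu)^{1/2}$ for every $\varepsilon>0$. So $\Gamma(\nu)\to d$ uniformly as $\Lambda(\nu)\to0$.

In (2.15) put $t=s+r'$, apply $\mathbb E$, and integrate both $r$ and $r'$ against $\nu$. For $a\ge0$ this gives

$$\Gamma(\nu+a)\le\Gamma(\nu),\qquad \Lambda(\nu+a)\le\Lambda(\nu)+\varepsilon+C_\varepsilon\big(\Gamma(\nu)-\Gamma(\nu+a)\big). \tag{2.18}$$

For each choice of sign, the kernel

$$\lim_{L\to\mathcal U}\frac1L\int_0^L\big(M(r\pm a)-c,\ M(r'\pm a)-c\big)\,da$$

is continuous, positive definite, and a function of $r-r'$. Its Bochner measure $\sigma_\pm$ satisfies

$$\lim_{L\to\mathcal U}\frac1L\int_0^L\Lambda(\nu\pm a)\,da=\int|\hat\nu|^2d\sigma_\pm .$$

Taking $\nu=\upsilon_J$ and using (2.13), we see that $\sigma_\pm(\{0\})=0$. Hence

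$$\delta_k:=\frac1k+\int|\hat\nu_k|^2\,d(\sigma_++\sigma_-)\to0 .$$

For every $k$ and every $a$ there are therefore $a_-<a<a_+$ with $\Lambda(\nu_k+a_\pm)\le\delta_k$. By (2.18),

$$\Lambda(\nu_k+a)\le\delta_k+\varepsilon+C_\varepsilon\big(\Gamma(\nu_k+a_-)-\Gamma(\nu_k+a_+)\big).$$

Both values of $\Gamma$ tend to $d$ as $k\to\infty$, uniformly in $a$. This proves the claim.

*Step 5. We show that $M(0)=c$.* Fix $m$ and divide $I_k$ as in (T2). Let $\mu_{k,l}$ be the normalized restriction of $\mu_k$ to $[T_{l-1},T_l]$. Since $\theta$ is nonresonant, the reflections of the $\mu_{k,l}$ satisfy the hypothesis of Step 4 for each $l$.

The function $V$ is nondecreasing in $a$, because $V(t,r,a+a')=V(t,r,a)+V(t+a,r+a,a')$. So for $s\in[T_{l-1},T_l]$, inequality (2.15) with $t=T_{l-1}$ and $a=-r=s-T_{l-1}$ gives

$$\begin{aligned}
(U(s),M(0))\le{}&(U(T_{l-1}),M(T_{l-1}-s))+\varepsilon\\
&+C_\varepsilon\big[G(u(T_{l-1}),T_{l-1}-s)-G(u(T_l),T_l-s)+b(T_l)-b(T_{l-1})\big].
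\end{aligned}$$

Integrate against $\mu_{k,l}$ and use (2.17) and (2.14). As $k\to\infty$,

$$\int(U(s),M(0))\,d\mu_{k,l}\le(U(T_{l-1}),c)+\varepsilon+C_\varepsilon\big[g_0(T_l)-g_0(T_{l-1})\big]+o(1).$$

Average over $l$. The brackets telescope, so their average is $O(1/m)$ uniformly in $k$. Take the limit along $\mathcal U$, let $m\to\infty$ using (T2), and then let $\varepsilon\to0$. We obtain $\|M(0)\|^2\le(M(0),c)$. By (2.16), $M(0)=c$.

*Step 6. Conclusion.* By (2.14), $G(x,0)=\bar G(x)$ for all $x\in B_R$. For small $h>0$, (2.1) and (2.2) give

$$\big|G(-hw,r)-\mathbb E\|u(s)\|^p-ph\,\mathbb Ef(s+r)\big|\le Ch\beta(h)\qquad(r\in\mathbb R).$$

Comparing $r=0$ with the average over $r\in[0,L]$, we find

$$\mathbb Ef(s)\le\limsup_{L\to\infty}\mathbb E\Big[\frac1L\int_s^{s+L}f\Big]+C\beta(h)\le C\beta(h).$$

Letting $h\to0$ contradicts $\mathbb Ef(s)>0$. ∎

## 3. Approximation of Zeros of Bounded $m$-Accretive Operators

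We begin with the sufficiency of the three conditions.

**Theorem 3.1.** *Let $E=L_p(\Omega)$, $1<p<\infty$, and let $A:E\to2^E$ be a bounded $m$-accretive operator with a zero. Let $x_1,z\in E$, and let $\{x_n\}$ be generated by (1.2) with parameters satisfying* (C1)–(C3). *If $\{x_n\}$ is bounded, then it converges strongly to the zero $Qz$ of $A$. The sequence is bounded in each of the following cases:*

(a) *$A$ has linear growth;*

(b) *$\sum_{k=n}^m\lambda_k^q\le\gamma_0\big(1+\sum_{k=n}^m\alpha_k\big)$ for all $m\ge n\ge1$, where $\gamma_0>0$ is a constant depending only on $E,A,x_1,z$.*

*Proof.* After a translation we may assume that $Qz=0$, so that $0\in A0$. Put $\rho_n:=\lambda_n\beta(\lambda_n)\le C\lambda_n^q$. Then $\{\rho_n\}$ is negligible. Since $\rho_n\ge\lambda_n^2/2$, we have $\lambda_n\to0$ and $\alpha_n\to0$.

*Step 1. Boundedness.* Write $Y_n=\|x_n\|^p$. If $x_n,a_n,z\in B_R$, then $x_{n+1}\in B_{3R}$ and $\|x_{n+1}-x_n\|\le3R\lambda_n$. Since $\langle a_n,jx_n\rangle\ge0$, (2.2) gives

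$$-p\lambda_n\langle a_n,jx_{n+1}\rangle\le C_0R^p\rho_n,\qquad C_0:=p3^{p-1}.$$

Apply (2.1) to $x_{n+1}=(1-\alpha_n)x_n+\alpha_nz-\lambda_na_n$, first with $y=-\lambda_na_n$ and then with $y=\alpha_nz-\lambda_na_n$. This yields

$$Y_{n+1}\le(1-\alpha_n)Y_n+\alpha_n\|z\|^p+C_0R^p\rho_n, \tag{3.1}$$

$$Y_{n+1}\le(1-\alpha_n)Y_n+p\alpha_n\langle z,jx_{n+1}\rangle+C_0R^p\rho_n. \tag{3.2}$$

Let $D=\max\{\|z\|^p,Y_1\}$.

In case (a) we can take $R^p\le C(1+Y_n)$. Then $Z_n:=1+Y_n$ satisfies

$$Z_{n+1}\le(1-\alpha_n+C\rho_n)Z_n+\alpha_n(1+D).$$

If $Z_n\le2(1+D)$, then $Z_{n+1}$ is at most a fixed constant. Otherwise $Z_{n+1}\le Z_n\exp(C\rho_n-\alpha_n/2)$. By (2.3), the sums $\sum_{k=n}^m(C\rho_k-\alpha_k/2)$ are bounded above. Hence $\{Z_n\}$ is bounded.

In case (b), let $R$ bound $\|x\|$ and $\|a\|$ for $\|x\|^p\le D+2$ and $a\in Ax$. Choose $\gamma_0$ so that (b) implies $C_0R^p\sum_{k=n}^m\rho_k\le1+\sum_{k=n}^m\alpha_k$. Suppose that $Y_k\le D+2$ for $k\le m$, and let $n\le m$ be the last index with $Y_n\le D+1$. By (3.1),

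$$Y_{m+1}\le D+1+\sum_{k=n}^m(C_0R^p\rho_k-\alpha_k)\le D+2 .$$

Boundedness follows by induction. From now on, $\{x_n\}$ and $\{a_n\}$ are bounded.

*Step 2. Interpolation.* By (C1), $t_n\to\infty$. Let $u$ be the piecewise affine function with $u(t_n)=x_n$, and put $\theta(t)=\theta_n$, $\lambda(t)=\lambda_n$ on $[t_n,t_{n+1})$. Inside this interval,

$$u'(t)=-a_n-\theta_n(x_n-z),\qquad\|u(t)-x_n\|\le C\lambda_n .$$

For $t\in(t_n,t_{n+1})$ and $t'\in(t_m,t_{m+1})$, the inequality $\langle a_n-a_m,j(x_n-x_m)\rangle\ge0$ and (2.2) give

$$\langle u'(t)-u'(t'),j(u(t)-u(t'))\rangle\le C\big(\theta_n+\beta(\lambda_n)+\theta_m+\beta(\lambda_m)\big). \tag{3.3}$$

In the same way, for $y$ in a fixed bounded set and $a\in Ay$,

$$\langle u'(t)+a,j(u(t)-y)\rangle\le C\big(\theta_n+\beta(\lambda_n)\big). \tag{3.4}$$

Let $S$ be as in Theorem 2.2; it fixes $0$. Integrate (3.4) along the bounded solution $S(\cdot)u(t)$ and along the zero solution, and integrate (3.3) along a diagonal. We obtain the three inequalities (2.9), with

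$$\tau(t)=C\int_0^t\big(\theta(s)+\beta(\lambda(s))\big)\,ds .$$

By (2.3), the increments of $\tau$ along receding sequences are bounded.

The function $\theta$ is nonresonant. This follows from (C3), (2.3), $\lambda_n\to0$ and

$$\Big|\int_{t_n}^{t_{n+1}}e^{i\omega s}\theta(s)\,ds-\alpha_ne^{i\omega t_n}\Big|\le|\omega|\lambda_n\alpha_n,$$

since the incomplete steps at the two ends of an interval have mass tending to $0$. In particular, (2.8) holds.

*Step 3. The function $f(t):=\langle z,ju(t)\rangle$ has upper mean at most $0$.* For $0<\delta<1$ put $y_\delta=(I+\delta^{-1}A)^{-1}z$. Then $\delta(z-y_\delta)\in Ay_\delta$. Integrating (3.4) with this pair gives

$$\delta\int_t^{t+L}\langle z-y_\delta,j(u(s)-y_\delta)\rangle\,ds\le\frac1p\|u(t)-y_\delta\|^p+C\int_t^{t+L}\big(\theta+\beta(\lambda)\big).$$

The last integral tends to $0$ as $t\to\infty$, by (2.8) and $\lambda_n\to0$. So the integrand on the left has upper mean at most $0$. By Theorem 2.1, $y_\delta\to0$ as $\delta\to0$, and hence that integrand tends uniformly to $f$.

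*Step 4. Convergence.* Lemma 2.6 shows that

$$\limsup_{n\to\infty}\ \sup\Big\{\int_{t_n}^{t_{m+1}}f\theta:\{n,\dots,m\}\text{ is a block}\Big\}\le0. \tag{3.5}$$

By (3.2) and (2.2),

$$Y_{n+1}\le(1-\alpha_n)Y_n+p\int_{t_n}^{t_{n+1}}f\theta+C\rho_n .$$

Lemma 2.4 gives $Y_n\to0$, that is, $x_n\to Qz$. ∎

When $\{\theta_n\}$ has some regularity, Lemma 2.6 is not needed and the space can be more general.

**Theorem 3.2.** *Theorem 3.1 holds in every uniformly smooth real Banach space if $\lambda_n^q$ is replaced by $\lambda_n\beta(\lambda_n)$ in* (C2) *and* (b), *and* (C3) *is replaced by*

- **(C3′)** *$\theta_n\to0$ and $\{|\theta_{n+1}-\theta_n|\}$ is negligible.*

*Proof.* With these replacements, (C3) and the assumption $E=L_p$ enter the preceding proof only through (2.8) and (3.5). The first follows from $\theta_n\to0$.

For (3.5), put $f_L(t)=\frac1L\int_t^{t+L}f$. Then $f_L-f=F'$ for the bounded function $F(t)=\frac1L\int_0^L\int_t^{t+r}f(s)\,ds\,dr$. On a block, summation by parts gives

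$$\Big|\int_{t_n}^{t_{m+1}}(f_L-f)\theta\Big|\le\sup|F|\Big(\theta_n+\theta_m+\sum_{k=n}^m|\theta_{k+1}-\theta_k|\Big)\to0 .$$

So the left side of (3.5) is at most $\max\{0,\limsup_tf_L(t)\}$. Let $L\to\infty$ and use Step 3. ∎

In a 2-uniformly smooth space, $\lambda_n\beta(\lambda_n)\le C\lambda_n^2$. Theorem 3.2 therefore contains Theorem CD. It shows that the hypothesis on $\theta_{n-1}/\theta_n$ can be deleted there, and that either one of $\lambda_n=o(\theta_n)$ and $\sum\lambda_n^2<\infty$ suffices.

We turn to necessity. The operators constructed below are completely accretive in the sense of Bénilan and Crandall [18], although we verify only accretivity. We use two simple facts.

First, *an $m$-accretive operator with bounded range on $L_p$ has domain $L_p$.* Given $x$, the points $x_h=(I+hA)^{-1}x$ tend to $x$ as $h\to0$. A weak cluster point $a$ of $(x-x_h)/h\in Ax_h$ satisfies $\langle a-a',j(x-x')\rangle\ge0$ whenever $a'\in Ax'$. Choosing $x'+a'=x+a$ gives $x'=x$.

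Second, let $\operatorname{Sign}$ be the sign graph, with $\operatorname{Sign}0=[-1,1]$, and let $\operatorname{clip}$ be the projection of $\mathbb R$ onto $[-1,1]$. If $a\in\operatorname{Sign}(x-y)$, $\tilde a\in\operatorname{Sign}(\tilde x-\tilde y)$ and $\varphi$ is nondecreasing, then

$$(a-\tilde a)\varphi(x-\tilde x)\ge(a-\tilde a)\varphi(y-\tilde y). \tag{3.6}$$

Also, if $a=\operatorname{clip}(g-y)$ and $x=g-a$, then $a\in\operatorname{Sign}(x-y)$.

**Lemma 3.3.** *Let $\mathbb T=\mathbb R/2\pi\mathbb Z$ and $1<p<\infty$. There is a single-valued $m$-accretive map $A:L_p(\mathbb T)\to L_p(\mathbb T)$ with bounded range such that $Ax$ is the derivative of $x$ for every 1-Lipschitz function $x$.*

*Proof.* Let $A$ consist of the pairs $(x,y')$, where $y$ is Lipschitz on $\mathbb T$ and $y'\in\operatorname{Sign}(x-y)$ almost everywhere. Its range is bounded. By (3.6),

$$\int(y'-\tilde y')\,j(x-\tilde x)\ge\int(y-\tilde y)'\,j(y-\tilde y)=0,$$

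so $A$ is accretive. If $x=\tilde x$, then (3.6) shows that $(y-\tilde y)^2$ is nonincreasing. Being periodic, it is constant, so $y'=\tilde y'$. Thus $A$ is single-valued.

Given $g\in L_p(\mathbb T)$, solve $y'=\operatorname{clip}(g-y)$ on $[0,2\pi]$. The difference $y(2\pi)-y(0)$ depends continuously on $y(0)$ and tends to $\mp2\pi$ as $y(0)\to\pm\infty$. So there is a periodic solution, and $x=g-y'$ satisfies $x+Ax=g$. Hence $A$ is $m$-accretive and everywhere defined. For 1-Lipschitz $x$, take $y=x$. ∎

The next operator forces a new direction at every step, as in the lower bounds of Nemirovski and Yudin [19] for subgradient methods. For $p\le2$, identify $L_p(0,1)$ isometrically with $L_p((0,1);\ell_p)$, and let $v_k$ be the constant function equal to the $k$th unit vector. For $p>2$, identify it with $L_p(\{-1,1\}^{\mathbb N})$, with the uniform product measure, and let $v_k$ be the $k$th coordinate function. In both cases

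$$\Big\|\sum c_kv_k\Big\|^q\ge\sum|c_k|^q. \tag{3.7}$$

**Lemma 3.4.** *For any parameters $\lambda_n,\theta_n$ there are a single-valued $m$-accretive map $A$ on $L_p(0,1)$, with bounded range and $A0=0$, and a point $x_1$, such that (1.2) with $z=0$ satisfies $Ax_n=v_n$ for all $n$.*

*Proof.* Put $P_n=\prod_{k<n}(1-\alpha_k)$. Choose $0<w_k\le\lambda_k$ with $w_{k+1}\le w_k/3$, and set $K_n=2/(P_nw_n)$. It suffices to arrange that $Ax_n=v_n$ at the points

$$x_n=P_n\sum_{k\ge1}w_kv_k-\sum_{k<n}\frac{\lambda_kP_n}{P_{k+1}}v_k, \tag{3.8}$$

since they satisfy $x_{n+1}=(1-\alpha_n)x_n-\lambda_nv_n$. The coefficients $c_k$ of $x_n$ are nonpositive for $k<n$ and equal $P_nw_k$ for $k\ge n$.

*Case 1: $p\le2$.* For $\xi\in\ell_p$ let $h(\xi)$ be the least $h\ge0$ with $\sum_kK_k(\xi_k-h)_+\le1$. The sum equals $1$ at $h(\xi)$ if $h(\xi)>0$. Define

$$B\xi=\big(K_k(\xi_k-h(\xi))_+\big)_k,$$

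so that $\|B\xi\|\le1$ and $B0=0$. Let $a=B\xi$ and $\tilde a=B\tilde\xi$, with levels $h$ and $\tilde h$. Each nonzero $a_k-\tilde a_k$ has the sign of $(\xi_k-\tilde\xi_k)-(h-\tilde h)$. With $\varphi(t)=|t|^{p-2}t$, it follows that

$$\sum_k(a_k-\tilde a_k)\varphi(\xi_k-\tilde\xi_k)\ge\varphi(h-\tilde h)\sum_k(a_k-\tilde a_k)\ge0 .$$

So $B$ is accretive. Let $B_*$ be the same construction with constants $K_k/(1+K_k)$. Then $\xi=g-B_*g$ has the same level for $B$ as $g$ has for $B_*$, and it solves $\xi+B\xi=g$. Thus $B$ is $m$-accretive.

The map $B$ is Borel and its resolvent is nonexpansive. So its pointwise action $A$ on $L_p((0,1);\ell_p)$ is $m$-accretive with bounded range. At $x_n$ the level is $P_nw_n/2$, and hence $Ax_n=v_n$.

*Case 2: $p>2$.* A *cylinder function* is a function of finitely many coordinates. For such a function $y$ put

$$D_ky=\tfrac12\big(y|_{v_k=1}-y|_{v_k=-1}\big),\qquad f_k=K_k(D_ky)_+,\qquad Ly=\sum_kf_kv_k .$$

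Let $A_0$ consist of the pairs $(x,a)$ of cylinder functions such that $a=Ly$ and $a\in\operatorname{Sign}(x-y)$ pointwise, for some cylinder function $y$. For two such pairs and nondecreasing $\varphi$, (3.6) gives

$$\int(a-\tilde a)\varphi(x-\tilde x)\ge\sum_k\int(f_k-\tilde f_k)\,D_k[\varphi(y-\tilde y)]\ge0. \tag{3.9}$$

The last inequality holds because both factors, when nonzero, have the sign of $D_k(y-\tilde y)$. Thus $A_0$ and its closure $A$ in $L_p\times L_p$ are accretive with bounded range, and they contain $(0,0)$.

Let $g$ depend on the first $N$ coordinates, and let $H$ be a primitive of $\operatorname{clip}$. The functional

$$\tfrac12\sum_kK_k\int(D_ky)_+^2+\int H(g-y)$$

is coercive on the finite-dimensional space of functions of these coordinates. A minimizer satisfies $Ly=\operatorname{clip}(g-y)$, so $g$ lies in the range of $I+A_0$. The range of $I+A$ is therefore dense. It is also closed, since $A$ is closed and accretive. Hence $A$ is $m$-accretive.

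With $\varphi(t)=t$, (3.9) yields $\sum_kK_k^{-1}\|f_k-\tilde f_k\|_2^2\le2\|x-\tilde x\|$. For each finite set $F$ of indices, the Cauchy–Schwarz inequality then gives

$$\Big|\int(a-\tilde a)\prod_{k\in F}v_k\Big|^2\le2\|x-\tilde x\|\sum_{k\in F}K_k .$$

This inequality passes to the closure. The products $\prod_{k\in F}v_k$ form a basis of $L_2$, so $A$ is single-valued.

Finally, take $y=\sum_{k<n}c_kv_k+v_n/K_n$. Then $Ly=v_n$. For $N>n$,

$$\sum_{k\le N}c_kv_k-y=P_n\Big(\frac{w_n}2v_n+\sum_{n<k\le N}w_kv_k\Big),$$

and this function has the sign of $v_n$. So $(\sum_{k\le N}c_kv_k,\,v_n)\in A_0$. Letting $N\to\infty$ gives $Ax_n=v_n$. ∎

**Theorem 3.5.** *Let $E=L_p(0,1)$, $1<p<\infty$, and let $\lambda_n\in(0,1)$, $\theta_n\in[0,1]$. The following are equivalent.*

(i) *Conditions* (C1)–(C3) *hold.*

(ii) *For every $m$-accretive $A:E\to2^E$ of linear growth with a zero, and all $x_1,z\in E$, every sequence (1.2) converges strongly to $Qz$.*

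(iii) *For every single-valued $m$-accretive $A:E\to E$ with bounded range and a zero, and all $x_1,z\in E$, the sequence (1.2) converges strongly to a zero of $A$.*

*Proof.* Theorem 3.1 gives (i)⇒(ii), and (ii)⇒(iii) is clear. Assume (iii).

*Claim. For $\omega>0$ and $\zeta_0\in\mathbb C$, every bounded solution of*

$$\zeta_{n+1}=(1-\alpha_n-i\omega\lambda_n)\zeta_n+\alpha_n\zeta_0,\qquad n\ge1, \tag{3.10}$$

*tends to $0$.*

After scaling, $|\zeta_n|\le1$ for all $n$. Identify $E$ with $L_p(\mathbb T)$ and let $A$ be the map of Lemma 3.3. The functions $x_n(s)=\operatorname{Re}(\zeta_ne^{is})$ satisfy (1.2) for the operator $\omega A$ and the anchor $\operatorname{Re}(\zeta_0e^{is})$. The only zero of $A$ of the form $\operatorname{Re}(\zeta e^{is})$ with $|\zeta|\le1$ is $0$. This proves the claim.

Now let $x_n$ be the sequence (3.8), which converges by (iii). By (3.7),

$$\|x_n-P_nx_1\|^q\ge s_n:=\sum_{k<n}\Big(\frac{\lambda_kP_n}{P_{k+1}}\Big)^q,\qquad s_{n+1}=(1-\alpha_n)^qs_n+\lambda_n^q. \tag{3.11}$$

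*Step 1.* (C1) *holds.* Otherwise $\inf P_n>0$. Since $\{s_n\}$ is bounded, we get $\sum\lambda_n^2\le\sum\lambda_n^q<\infty$. The solution of (3.10) with $\zeta_0=0$, $\zeta_1=1$ and $\omega=1$ then satisfies $P_n\le|\zeta_n|\le\exp(\frac12\sum\lambda_k^2)$. This contradicts the claim.

*Step 2.* (C2) *holds.* Now $P_n\to0$, so each coefficient of $x_n$ tends to $0$. The limit of $x_n$ lies in the closed span of the $v_k$, and is therefore $0$. Hence $s_n\to0$. By (3.11),

$$\lambda_n^q\le s_{n+1}-s_n+q\alpha_ns_n .$$

Summing over a block proves (C2).

*Step 3.* (C3) *holds.* Fix $\omega>0$ and take $\zeta_0=\zeta_1=1$. Recursion (3.10) is (1.2) for the linear monotone map $\zeta\mapsto i\omega\zeta$ of the Euclidean plane. Since $\{\lambda_n^2\}$ is negligible, Step 1 of the proof of Theorem 3.1, which does not use (C3), shows that $\{\zeta_n\}$ is bounded. By the claim, $\eta_n:=e^{i\omega t_n}\zeta_n\to0$. Multiplying (3.10) by $e^{i\omega t_{n+1}}$ and using $\alpha_n\le\lambda_n$, we obtain

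$$\alpha_ne^{i\omega t_n}=\eta_{n+1}-\eta_n+\alpha_n\eta_n+O(\lambda_n^2).$$

The right side is negligible. Complex conjugation covers $\omega<0$. ∎

**Corollary 3.6.** *If $\{\theta_n\}$ is nonincreasing, the statements of Theorem 3.5 hold if and only if $\theta_n\to0$ and* (C1), (C2) *hold.*

*Proof.* Sufficiency follows from Theorem 3.2. Necessity follows from Theorem 3.5 and (2.8). ∎

## 4. Approximation of Fixed Points of Pseudocontractive and Nonexpansive Operators

A map $T:E\to E$ is *pseudocontractive* if $I-T$ is accretive.

**Corollary 4.1.** *Let $E=L_p(\Omega)$, $1<p<\infty$, and let $T:E\to E$ be a uniformly continuous pseudocontraction with a fixed point. Under* (C1)–(C3), *for all $x_1,z\in E$ the sequence*

$$x_{n+1}=(1-\lambda_n)x_n+\lambda_nTx_n-\lambda_n\theta_n(x_n-z)$$

*converges strongly to a fixed point of $T$.*

*Proof.* A continuous accretive map defined on a whole Banach space is $m$-accretive (Martin [20]). A uniformly continuous map on $E$ has linear growth, as one sees by cutting the segment $[0,x]$ into short pieces. Apply Theorem 3.1(a) to $A=I-T$. ∎

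Lemma 2.6 also applies to Halpern's iteration [21]. The standard convergence theorems for that iteration restrict the variation of its parameters (Wittmann [22], Shioji and Takahashi [23], Xu [24]). In the next theorem, $\{\alpha_n\}\subset[0,1)$ is given directly, and blocks are formed with this sequence.

**Theorem 4.2.** *Let $E=L_p(\Omega)$, $1<p<\infty$. Suppose that $\sum\alpha_n=\infty$ and that $\{\alpha_ne^{in\omega}\}$ is negligible for every $\omega\in(0,2\pi)$. Then, for every nonexpansive $T:E\to E$ with a fixed point and all $x_1,z\in E$, the sequence*

$$x_{n+1}=\alpha_nz+(1-\alpha_n)Tx_n \tag{4.1}$$

*converges strongly to a fixed point of $T$. For $E=L_p(0,1)$, both hypotheses on $\{\alpha_n\}$ are necessary for this conclusion.*

*Proof.* Let $Q$ be associated with $A=I-T$, and translate so that $Qz=0$. Then $T0=0$, $\{x_n\}$ is bounded, and $\alpha_n\to0$. Put $X(s)=x_n$ and $\theta(s)=\alpha_n$ for $n-1\le s<n$. The function $\theta$ is nonresonant, because

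$$\int_{n-1}^ne^{i\omega s}\theta(s)\,ds=\alpha_ne^{in\omega}\,\frac{1-e^{-i\omega}}{i\omega},$$

and the last factor vanishes at the nonzero multiples of $2\pi$.

On the $L_p$ space $L_p((0,1);E)$ define

$$u(t)(r)=X(t+r),\qquad(S(a)v)(r)=T^m\big(v(r+a-m)\big),\quad m=\lfloor r+a\rfloor .$$

The curve $u$ is bounded and uniformly continuous. Each $S(a)$ is nonexpansive and fixes $0$. Since $\|X(s+1)-TX(s)\|\le C\theta(s)$,

$$\int_0^1\|(u(t+a)-S(a)u(t))(r)\|\,dr\le C\int_0^1\sum_{l=1}^{\lfloor r+a\rfloor}\theta(t+a+r-l)\,dr=C\int_t^{t+a}\theta .$$

All the functions involved take values in a fixed ball, on which $\|\cdot\|^p$ is Lipschitz. So (2.9) holds with $\tau(t)=C\int_0^t\theta$.

Take $w(r)=(6r-2)z$ and $f=\langle w,ju\rangle$. Then

$$\int_{n-1}^nf=\int_0^1(6r-2)\big[(1-r)\langle z,jx_n\rangle+r\langle z,jx_{n+1}\rangle\big]dr=\langle z,jx_{n+1}\rangle. \tag{4.2}$$

We bound the upper mean of $f$ by the device of [23]. Let $y=y_\delta$ solve $y=\delta z+(1-\delta)Ty$, where $0<\delta<1$. By Theorem 2.1, $y_\delta\to0$ as $\delta\to0$. Pair the identity $Tx-y=(1-\delta)(Tx-Ty)+\delta(Tx-z)$ with $j(Tx-y)$ and use Young's inequality. This gives

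$$p\delta\langle z-y,j(Tx-y)\rangle\le(1-\delta)\big(\|x-y\|^p-\|Tx-y\|^p\big).$$

Put $x=x_n$ and average over $L$ consecutive indices. Since $Tx_n-x_{n+1}\to0$, the right side telescopes asymptotically to at most $C/L$. Letting $L\to\infty$ and then $\delta\to0$, we see from (4.2) that $f$ has upper mean at most $0$.

By (2.1) and (4.2),

$$\|x_{n+1}\|^p\le(1-\alpha_n)\|x_n\|^p+p\int_{n-1}^nf\theta .$$

Lemmas 2.6 and 2.4 give $x_n\to0$.

For necessity, take $Tx(s)=x(s-\omega)$ on $L_p(\mathbb T)$, with $0<\omega<2\pi$. On the functions $\operatorname{Re}(\zeta e^{is})$, iteration (4.1) becomes $\zeta_{n+1}=\alpha_n\zeta_0+(1-\alpha_n)e^{-i\omega}\zeta_n$, and convergence to a fixed point means $\zeta_n\to0$. The choice $\zeta_0=0$, $\zeta_1=1$ gives $\sum\alpha_n=\infty$. For $\zeta_0=1$ and $\eta_n=e^{in\omega}\zeta_n$, we get $\alpha_ne^{i(n+1)\omega}=\eta_{n+1}-\eta_n+\alpha_n\eta_n$, which is negligible. ∎

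*Remark 4.3.* Let $\lambda_n=1/(n+1)$. Put $\theta_n=1$ if $t_n\in[k^{3/2},k^{3/2}+1/k)$ for some integer $k\ge1$, and $\theta_n=0$ otherwise. The $k$th interval contributes $1/k+O(k^{-2})$ to $\sum\alpha_n$, and $e^{i\omega k^{3/2}}/k+O(k^{-2})$ to $\sum\alpha_ne^{i\omega t_n}$. For $\omega\neq0$ the latter series converges, by van der Corput's estimate $\sum_{k\le N}e^{i\omega k^{3/2}}=O(N^{3/4})$. So (C1)–(C3) hold for every $p\in(1,\infty)$, although $\theta_n$ takes each of the values $0$ and $1$ infinitely often. If $k^{3/2}$ is replaced by $k^2$, then (C3) fails at $\omega=2\pi$.

*Remark 4.4.* For $\lambda_n=(n+1)^{-a}$ and $\theta_n=(n+1)^{-b}$, with $a>0$ and $b\ge0$, Corollary 3.6 gives the exact range

$$0<b<(q-1)a,\qquad a+b\le1 .$$

Even for these parameters, some hypothesis such as (a) or (b) is needed to keep the iterates bounded. For example, take $Ax=x^3$ on $\mathbb R$, $z=0$ and $\lambda_1x_1^2\ge3$. Induction gives $|x_{n+1}|\ge2|x_n|$ for all $n$.

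*Remark 4.5.* The proof of necessity in Theorem 3.5 uses the freedom to choose $x_1\ne z$. Also, we have not determined whether (C3) can replace (C3′) in every uniformly smooth space, since Lemma 2.5 relies on the structure of $L_p$.
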